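\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\F}{\bar{F}}
\newcommand{\du}{\,\mathrm{d}u}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Fixed Point Theorem\\ for DGMRD Linear Demand Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a seller who maximizes $p\,\ex(\alpha-p)_+$, where the demand level $\alpha$ is non-negative with finite, positive mean and has mean residual demand function $\m$. For continuous distributions, Leonardos and Melolidakis showed that if $\m(p)/p$ is strictly decreasing and eventually less than $1$, then the optimal price is the unique fixed point of $\m$. We give a simpler proof that rests on one observation: below the top of the support, moving the price $p$ part of the way towards $\m(p)$ raises revenue. The proof uses no derivatives, no boundary limits of $\m$ and no continuity of the distribution. It applies directly when a finite second moment is assumed in place of $\m(p)/p$ being eventually less than $1$, a form of the theorem that was previously obtained through regular variation and stochastic orders. When $\m(p)/p$ is non-increasing (the DGMRD property), we also show by an elementary argument that these two assumptions are equivalent.
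\end{abstract}

\section{Introduction}\label{intro}

\subsection{Problem Formulation and Motivation}
A monopolist who posts a price before learning the size of the market needs to know whether a best price exists and how to recognize it. For a single unit and a buyer with random valuation, the standard answer is in terms of the \emph{increasing generalized failure rate} (IGFR) property \cite{La06,Be07}. In a linear market with random demand level $\alpha$, the buyer takes $(\alpha-p)_+$ units at price $p\ge0$, and the seller's expected revenue is
\begin{equation}\label{revenue}
R(p)=p\,\ex(\alpha-p)_+ .
\end{equation}
The main theorem of Leonardos and Melolidakis \cite[Theorem 2.3]{LM} settles the corresponding question when the price elasticity of expected demand is strictly increasing and eventually exceeds $1$.

The existing proofs first differentiate $R$, then locate a zero of the derivative, and finally argue that this zero is a maximum. In this paper, we start from a maximum instead. If the seller knew the demand level to be $\alpha$, she would charge $\alpha/2$. Under uncertainty, the same rule applies to the average of those demand levels at which she makes a sale, and any price that violates this rule can be improved. Thus the maximizer itself supplies the fixed point.

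\subsection{Model and Results}\label{model}
Throughout, $\alpha$ is a non-negative random variable with $0<\ex\alpha<+\infty$. Its distribution function $F$ need not be continuous. We write $\F:=1-F$ and $H:=\sup\{p\ge0:\F(p)>0\}\in(0,+\infty]$. Following \cite{LM}, the \emph{mean residual demand} (MRD) function is
\[
\m(p):=\begin{cases}\ex(\alpha-p\mid\alpha>p), & 0\le p<H,\\ 0, & p\ge H,\end{cases}
\]
and the \emph{generalized} MRD function is $\ell(p):=\m(p)/p$ for $0<p<H$. For continuous $F$, the reciprocal of $\ell$ is the price elasticity of expected demand. We call $\alpha$ \emph{DGMRD} if $\ell$ is non-increasing. The condition that demand eventually becomes elastic is $p_1<+\infty$, where
\[
p_1:=\sup\{p\ge0:\m(p)\ge p\}.
\]
Since $\m(0)>0$ and $\m=0$ from $H$ on, the fixed points of $\m$ lie in $(0,H)$. They are the solutions of $\ell(p)=1$, that is, the points of unitary elasticity.

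Theorem~\ref{thm:main} shows that if $p_1<+\infty$, then an optimal price exists and every optimal price is a fixed point of $\m$. If, in addition, $\ell$ is strictly decreasing, then there is exactly one fixed point and it is optimal. This contains the theorem of \cite{LM}, without its assumptions that $F$ is continuous and $F(0)=0$. Remark~\ref{rem:statement} explains how that statement must be read. Corollary~\ref{cor:second} gives the same conclusions with $\ex\alpha^2<+\infty$ in place of $p_1<+\infty$. Corollary~\ref{cor:weak} shows that when $p_1<+\infty$ and $\ell$ is merely non-increasing, $R$ is unimodal and all fixed points are optimal.

The whole proof of the main theorem consists of Lemma~\ref{lem:step} and the short argument under Theorem~\ref{thm:main}. Its only tool from analysis is that a continuous function attains its maximum on a compact interval. Section~\ref{sec:moments} is not needed for it. There we reprove the moment theorem for DGMRD distributions \cite[Theorem 3.4]{LM}, which shows that $p_1<+\infty$ and $\ex\alpha^2<+\infty$ are equivalent within this class.

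\subsection{Related Literature}
The proof in \cite{LM} differentiates under the expectation by dominated convergence. The shortest earlier proof that we know is that of Leonardos, Melolidakis and Koki \cite[Theorem 3.1]{LMK}, who obtain $R'(p)=(\m(p)-p)\F(p)$ from the tail integral of $\alpha$. Both proofs then use the continuity of $\m$, examine its behavior at $0$ and at $H$, separate bounded from unbounded support, and find a critical point by the intermediate value theorem. To work under $\ex\alpha^2<+\infty$, both appeal to the moment theorem. Its proof in \cite{LM} relies on results of Hall and Wellner \cite{HW} on regular and rapid variation, and on a comparison with the Pareto distribution in three stochastic orders. Our proof of the main theorem needs none of these steps, under either assumption. Applications to Cournot competition and to Cantor-type distributions appear in \cite{LM2} and \cite{LM3}.

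The idea of improving a price while holding the set of buyers fixed is borrowed from least squares quantization, where it underlies Lloyd's centroid condition \cite{Ll82}. The link is exact: if $\ex\alpha^2<+\infty$, then
\[
4R(p)=\ex\alpha^2-\ex\min\{\alpha^2,(\alpha-2p)^2\},
\]
and $p=\m(p)$ says that the level $2p$ is the centroid of $\{\alpha>p\}$. Lemma~\ref{lem:step} is also an instance of the minorize--maximize principle \cite{HL04}. The fact that revenue is quadratic in the price once the active buyers are fixed is used in \cite{CBO} to compute uniform prices in networks. Our contribution is the use of this device to prove the theorem of \cite{LM}. Likewise, the comparison of a tail with a power in Section~\ref{sec:moments} is a standard technique, and the IGFR counterpart of that section is due to Lariviere \cite{La06}.

\section{Unimodality of the revenue function: a proof without derivatives}\label{sec:main}
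The function $R$ is continuous, because $p\mapsto\ex(\alpha-p)_+$ is $1$-Lipschitz. By the definition of $\m$, we have $R(p)=p\F(p)\m(p)$, which is positive exactly on $(0,H)$. The following lemma takes the place of the first order condition.

\begin{lemma}\label{lem:step}
For $0\le p<H$ and $q\ge0$,
\begin{equation}\label{step}
R(q)-R(p)\ge\F(p)\,(q-p)\,(\m(p)-q).
\end{equation}
In particular, every price strictly between $p$ and $\m(p)$ earns strictly more than $p$.
\end{lemma}
\begin{proof}
Since $(\alpha-q)_+\ge(\alpha-q)\one_{\{\alpha>p\}}$, we have $R(q)\ge q\F(p)(\m(p)+p-q)$. Now subtract $R(p)=p\F(p)\m(p)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\ge0$ satisfy $0<\ex\alpha<+\infty$ and $p_1<+\infty$.
\begin{enumerate}
\item[(i)] $R$ attains its maximum on $[0,+\infty)$, and every maximizer is a fixed point of $\m$.
\item[(ii)] If $\ell$ is strictly decreasing, then $\m$ has exactly one fixed point $p^*$, and $p^*$ is the unique maximizer of $R$.
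\end{enumerate}
\end{theorem}
\begin{proof}
Take any $b>p_1$ and let $p$ maximize $R$ on $[0,b]$. Then $R(p)>0$, so $0<p<H$. If $\m(p)<p$, a slightly lower price would be better by Lemma~\ref{lem:step}. Hence $\m(p)\ge p$, and so $p\le p_1<b$. If $\m(p)>p$, a slightly higher price would be better and would still lie in $[0,b]$. Hence $\m(p)=p$.

Thus, for every $b>p_1$, all maximizers on $[0,b]$ are fixed points and lie in $[0,p_1]$. Since $b$ is arbitrarily large, the maximum on $[0,p_1]$ is global and every global maximizer is a fixed point. This proves (i). Part (ii) follows, because a strictly decreasing $\ell$ takes the value $1$ at most once.
\end{proof}

\begin{remark}\label{rem:statement}
The statement in \cite{LM} says that $R$ is maximized at all points of unitary elasticity, and mentions strict monotonicity of $\ell$ only in the next sentence. The proof there assumes strict monotonicity for both claims, and this is the result recovered in (ii). Corollary~\ref{cor:weak} shows that weak monotonicity suffices for the first claim. With no monotonicity at all, that claim is false, as the next example shows, while (i) remains true.
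\end{remark}

\begin{example}[A fixed point that is not optimal]\label{ex:mixture}
Mix the uniform distributions on $(3,5)$ and $(11,13)$ with weights $7/8$ and $1/8$. Then $F$ is continuous, $F(0)=0$ and $p_1\le13$. We have $\m(p)=5-p$ on $[0,3]$ and $\m(p)=12-p$ on $[5,11]$. So $5/2$ and $6$ are both fixed points, but $R(5/2)=25/4>9/2=R(6)$.
\end{example}

The second moment form of the theorem, stated in \cite[Theorem 3.1]{LMK} for continuous $F$, follows from the lemma even more quickly.

\begin{corollary}\label{cor:second}
Theorem~\ref{thm:main} holds with $p_1<+\infty$ replaced by $\ex\alpha^2<+\infty$.
\end{corollary}
\begin{proof}
Since $0\le R(p)\le\ex(\alpha^2\one_{\{\alpha>p\}})\to0$ as $p\to+\infty$, the function $R$ attains its maximum. Every maximizer lies in $(0,H)$ and is a fixed point by Lemma~\ref{lem:step}. As before, (i) implies (ii).
\end{proof}

The same inequality determines the shape of $R$, also when $\ell$ has flat pieces.

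\begin{corollary}\label{cor:weak}
Let $\alpha$ be DGMRD with $p_1<+\infty$. Then the fixed points of $\m$ form a non-empty interval $[p_0,p_1]$, which is the set of maximizers of $R$. Moreover, $R$ is strictly increasing on $[0,p_0]$ and strictly decreasing on $[p_1,H)$.
\end{corollary}
\begin{proof}
The set $J:=\{p:\ell(p)=1\}$ is an interval, and it contains a maximizer by Theorem~\ref{thm:main}. For $p,q\in J$, inequality \eqref{step} gives $R(q)-R(p)\ge-(q-p)^2$. Adding this bound over $n$ equal steps from $p$ to $q$ improves it to $-(q-p)^2/n$. Letting $n\to+\infty$ and exchanging $p$ and $q$ shows that $R$ is constant on $J$. Hence $J$ is exactly the set of maximizers, and so it is closed. As $\ell>1$ to the left of $J$ and $\ell<1$ to its right, $J$ has the form $[p_0,p_1]$.

If $0\le a<b\le p_0$, then $\m(p)>p$ on $[a,b)$. By Lemma~\ref{lem:step}, the only maximizer of $R$ on $[a,b]$ is $b$, so $R(a)<R(b)$. In the same way, $R(a)>R(b)$ whenever $p_1\le a<b<H$.
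\end{proof}

\section{Limiting Behavior \& Moments of DGMRD Distributions}\label{sec:moments}
It remains to relate the assumptions of Theorem~\ref{thm:main} and Corollary~\ref{cor:second}. We do this by reproving \cite[Theorem 3.4]{LM}. Only unbounded support is of interest, since otherwise $p_1$ and all moments are finite.

\begin{theorem}\label{thm:moments}
Let $\alpha$ be DGMRD with $H=+\infty$, and let $c:=\lim_{p\to+\infty}\ell(p)$. For $\beta>0$, we have $\ex\alpha^{\beta+1}<+\infty$ if and only if $c<1/\beta$. In particular, all positive moments are finite if and only if $c=0$.
\end{theorem}
\begin{proof}
Put $G(p):=p^\beta\,\ex(\alpha-p)_+=p^\beta\int_p^{+\infty}\F(u)\du$, which is positive and locally Lipschitz on $(0,+\infty)$. The product rule, valid almost everywhere, gives
\begin{equation}\label{power}
G(b)-G(a)=\int_a^b\bigl(\beta\ell(u)-1\bigr)u^\beta\F(u)\du,\qquad 0<a<b.
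\end{equation}
If $c\ge1/\beta$, then $\beta\ell\ge1$ everywhere. So $G$ is non-decreasing and does not tend to $0$ at infinity. Since $G(p)\le\ex(\alpha^{\beta+1}\one_{\{\alpha>p\}})$, this forces $\ex\alpha^{\beta+1}=+\infty$.

If $c<1/\beta$, choose $a,\delta>0$ with $\beta\ell\le1-\delta$ on $[a,+\infty)$. By \eqref{power}, $\delta\int_a^bu^\beta\F(u)\du\le G(a)$ for every $b>a$. Therefore $\ex\alpha^{\beta+1}=(\beta+1)\int_0^{+\infty}u^\beta\F(u)\du<+\infty$.
\end{proof}

\begin{corollary}\label{cor:equiv}
If $\alpha$ is DGMRD, then $p_1<+\infty$ if and only if $\ex\alpha^2<+\infty$. If $\ell$ is strictly decreasing, these conditions hold if and only if an optimal price exists.
\end{corollary}
\begin{proof}
Both conditions hold when $H<+\infty$. When $H=+\infty$, both are equivalent to $c<1$, the first by the monotonicity of $\ell$ and the second by Theorem~\ref{thm:moments} with $\beta=1$. They yield an optimal price by Theorem~\ref{thm:main}. If they fail and $\ell$ is strictly decreasing, then $\ell>c\ge1$ everywhere, and Lemma~\ref{lem:step} improves on every price.
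\end{proof}

\section{Discussion: Summary \& Limitations}\label{sec:discussion}
The proof separates the roles of the assumptions in \cite{LM}. Optimal prices are fixed points of the MRD function by Lemma~\ref{lem:step} alone. Either $p_1<+\infty$ or a finite second moment ensures that an optimal price exists. Monotonicity of $\ell$ is needed only to exclude fixed points that are not optimal and, in its strict form, to obtain uniqueness.

Two limitations should be noted. First, dropping the continuity of $F$ matters mainly for Theorem~\ref{thm:main}(i). The MRD function jumps upwards at any atom in $(0,H)$, so a DGMRD distribution can have atoms only at $0$ and $H$. Second, Lemma~\ref{lem:step} uses the linearity of demand, which makes the revenue from a fixed set of buyers a parabola in the price. We make no claim about other demand curves.

\end{document}
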